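# WHAT ONE BATCH OF SUBSTITUTIONS CAN CERTIFY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One batch of singleton substitutions can be used both to choose a block quotient of a response and to certify its error. Block quotients, however, can be exponentially larger than quotients by other permutation groups. We determine how far this kind of certification extends, for bounded responses on $n$ uniform bits, one nonadaptive batch of polynomially many queries, and unrestricted computation. If their contexts are kept, singleton substitutions also certify coordinated renaming, provided that the objects far outnumber their possible field patterns. If the response is invariant under any unknown permutation group with at most $2^k$ states, they certify a group quotient with $2^{2^{(1+o(1))\sqrt k}}$ states at any fixed tolerance. This double exponential is optimal, including its leading coefficient. For $k$ between a large multiple of $\log_2 n$ and $(\log_2 n)^2$, no batch of $n^d$ arbitrary queries, with $d$ fixed, achieves a smaller coefficient at every fixed tolerance. If the output may be an arbitrary partition of the inputs, then $2^{O(k^6)}$ states suffice at fixed tolerance, while $2^{O(k)}$ states do not at any tolerance below $1/4$.

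## 1 INTRODUCTION

An abstraction of a model is usually chosen after its behavior has been measured. It is then useful for the same measurements to guarantee that the chosen abstraction is accurate. *Local Substitutions Do Not Compose* (Anonymous, 2026) gives such a guarantee for block quotients, using substitutions of one input for another. It also constructs a response that needs exponentially many block states and has an exact quotient of polynomial size under coordinated renaming. Its finite query certificate therefore misses the abstraction that its own example calls for. We ask which symmetries one batch of queries can certify, and whether queries more elaborate than singleton substitutions would certify more.

The first obstacle can be removed. Exchanging one field between two objects usually breaks a binding. When the objects agree in all their other fields, however, the exchange is itself a renaming. Averaging over only those contexts certifies coordinated renaming.

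The second obstacle cannot be removed. Take $r$ interchangeable blocks, each containing a little more than $\log_2 r$ interchangeable inputs. With constant probability, one block has several more ones than any other. No short substitution within an orbit can pass this distinction to another block. Long substitutions can, but one must know the blocks to choose them. A fixed batch thus cannot check whether the response depends on the name of the leading block. A group quotient can protect against this possibility only by keeping a large number of blocks apart. We prove that this example is essentially the worst among all permutation groups.

We establish four results for uniform inputs and one nonadaptive batch.

- Singleton substitutions bound the error of renaming $r$ objects with $t$ fields from both sides. The additive term is negligible once $r/2^t$ is a large multiple of $\log r$, and the bounds remain valid after the objects are selected.
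- If the response is invariant under an unknown group with at most $2^k$ states, polynomially many singleton substitutions certify a group quotient with $2^{O(k^5 2^{\sqrt k})}$ states at any fixed tolerance.
- For every $d$ and $\gamma<1$, there is a fixed tolerance at which $n^d$ arbitrary queries cannot guarantee a group quotient with fewer than $2^{2^{\gamma\sqrt k}}$ states. This holds for $k$ between a large multiple of $\log_2 n$ and $(\log_2 n)^2$.
- For outputs that need not come from a group, the cost at fixed tolerance falls to $2^{O(k^6)}$ states. Below tolerance $1/4$, it cannot be made polynomial in $2^k$.

## 2 RELATED WORK

Anonymous (2026) introduces the quotient error and state budget used here. Its Theorems A and B certify block quotients after selection. Its Appendix D.1 treats a supplied group by querying a supplied generating set, and leaves discovery aside. Blais et al. (2015) test symmetry in all but a few variables. Soleymani et al. (2026) recover an unknown subgroup in a finite dimensional regression model, in time polynomial in its index. The renaming group of $n/2$ pairs has superexponential index in $\mathrm{Sym}(n)$. Our lower bounds place random labels on orbits, as in Simon (1997). They separate near query pairs from far ones, as in nonadaptive lower bounds for tolerant testing (Pallavoor et al., 2022; Nadimpalli & Patel, 2024). Here the obstruction persists under exact invariance, and we determine its cost in states.

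Groups with few orbits on subsets are known to involve large alternating groups acting on small objects (Babai et al., 1992; Babai & Pyber, 1994). We claim no priority for that picture, and prove the quantitative form that we need. Connecting the level sets of a statistic by small moves is the subject of Markov bases (Diaconis & Sturmfels, 1998). Our renaming bound uses the comparison method of Diaconis & Saloff-Coste (1993). For general quotients, we combine a coupling in the spirit of the martingale method (Lu & Yau, 1993) with expander decomposition (Kannan et al., 2004).

## 3 QUOTIENTS AND SELECTION FROM ONE BATCH

### 3.1 QUOTIENT ERROR AND ADMISSIBLE SUBSTITUTIONS

Let $n\ge3$, identify $x\in\{0,1\}^n$ with a subset of $[n]$, and let $v:\{0,1\}^n\to[0,1]$ be a response. Inputs are uniform and $\log$ has base two. A *quotient* $T$ is a partition of the cube. It has $K(T)$ cells, called states, and error

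$$E(T)=\mathbb E\,\mathrm{Var}(v\mid T).$$

A group $G\le\mathrm{Sym}(n)$ defines the *group quotient* whose cells are its orbits. In this case $E(G)=\frac12\mathbb E[v(x)-v(gx)]^2$ for uniform $g\in G$. Since $K(G)\ge n+1$, the letter $k$ always denotes an integer with $2^k\ge n+1$.

For a context $C\subseteq[n]\setminus\{i,j\}$, write $D(i,j\mid C)=v(C\cup\{i\})-v(C\cup\{j\})$. We call the pair $\{C\cup\{i\},C\cup\{j\}\}$ a *$G$-edge* if its members lie in one $G$-orbit. Keeping only these substitutions gives

$$\Lambda_G=\sum_{i<j}\mathbb E_C\Big[\mathbf 1\{C\cup\{i\}\sim_G C\cup\{j\}\}\,D(i,j\mid C)^2\Big]=2^{2-n}\sum_{G\text{-edges }\{x,y\}}[v(x)-v(y)]^2.\tag{1}$$

Let $v^\perp$ be $v$ minus its orbit average, and let $\deg(x)\le n^2/4$ count the $G$-edges at $x$. The inequality $(a-b)^2\le2a^2+2b^2$ gives

$$\Lambda_G\le8\,\mathbb E[\deg(x)\,v^\perp(x)^2]\le2n^2E(G).\tag{2}$$

Thus a sufficiently accurate symmetry always has small $\Lambda_G$. Certification needs a converse.

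### 3.2 SELECTORS AND THEIR BUDGETS

A *selector with tolerance $\varepsilon$* is a randomized algorithm that fixes all its queries before seeing any answer. For **every** response, it must return a quotient of error at most $\varepsilon$ with probability at least $2/3$. This requirement makes its output a certified abstraction. A *group selector* always returns a group quotient.

The *budget* $\Phi(k)$ of a selector is the least number with the following property. Whenever $v$ is invariant under some group with at most $2^k$ states, the output has at most $\Phi(k)$ states with probability at least $2/3$. The selector is not told the group. We count queries and do not restrict computation.

By Theorem C of Anonymous (2026), a selector confined to block quotients has budget $2^{\Omega(n)}$ at tolerance $1/256$, already for some $k=O(\log n)$.

## 4 SINGLETON SUBSTITUTIONS CERTIFY COORDINATED RENAMING

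Arrange some coordinates as $r\ge2$ objects with $t$ fields each, and write $(a,f)$ for field $f$ of object $a$. The *pattern* of an object is its vector of $t$ bits. The *renaming group* $R\cong\mathrm{Sym}(r)$ permutes the objects and fixes all other coordinates.

Let $q_{abf}$ be the mean of $D((a,f),(b,f)\mid C)^2$ over the contexts in which $a$ and $b$ agree in their other $t-1$ fields. Define

$$J(R)=\frac1{4r}\sum_{f=1}^t\sum_{a<b}q_{abf},\qquad \xi=2^{t+1}\exp\Big(-\frac{r}{12\cdot2^t}\Big).$$

**Theorem A (Local certification of bindings).** *For every response, $J(R)=2^t\Lambda_R/(8r)$ and*

$$\boxed{E(R)\le36t\,J(R)+\xi,\qquad J(R)\le2rt\,E(R)+r2^t\xi.}\tag{3}$$

When every pattern is well represented, two objects can exchange patterns through a chain of intermediaries, one field at a time. Appendix A turns these chains into Equation (3).

For $t=1$, $J(R)$ is the block statistic of Anonymous (2026). For the relation count response of that paper, $t=2$ and $J(R)=0$. Theorem A then certifies its $\binom{r+3}3$-state quotient with error at most $8e^{-r/48}$.

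### 4.1 ONE SAMPLE FOR ALL GROUPS

For each pair $i<j$, draw $M$ independent uniform contexts and record them together with the values $D(i,j\mid C)$. Let $\widehat\Lambda_G$ be the resulting empirical version of Equation (1).

**Theorem B (Simultaneous estimation).** *If $M\ge n^2\big((n\log n)^2+\ln(2/\delta)\big)/\zeta^2$, then with probability at least $1-\delta$,*

$$|\widehat\Lambda_G-\Lambda_G|\le\zeta\quad\text{for every }G\le\mathrm{Sym}(n).\tag{4}$$

*Proof.* For fixed $G$, the estimate is a sum of $\binom n2M$ independent terms in $[0,1/M]$. Hoeffding's inequality bounds the failure probability by $2e^{-4M\zeta^2/n^2}$. Every subgroup has a generating set of size at most $\log n!$, so there are at most $2^{(n\log n)^2}$ subgroups. A union bound finishes the proof. ∎

The objects and fields in Theorem A may therefore be chosen after the answers are seen.

## 5 CERTIFICATION FOR ARBITRARY GROUPS

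### 5.1 GROUPS WITH FEW STATES RENAME SMALL OBJECTS

**Proposition 1** (Object systems)**.** *Let $K(G)\le2^k$. Then $[n]$ splits into a set $U$ and $c$ systems, with $|U|+c=O(k^2\log k)$. Each system consists of $r$ objects with $t$ fields and has an associated group $B\le\mathrm{Sym}(t)$. These parameters may vary between systems and satisfy the following.*

1. *$r\ge4k$, $t\le k$, and $\binom{r+t}t\le2^k$.*
2. *$B$ has $O(k\log k)$ orbits on $\{0,1\}^t$.*
3. *For distinct objects $a,b,b'$ of the system and $\beta,\beta'\in B$, the group $G$ contains the product of 3-cycles $\prod_{f=1}^t\big((a,f)\ \ (b,\beta f)\ \ (b',\beta'f)\big)$.*

Appendix B gives the proof. Item 1 explains the square root in our bounds. Renaming the objects leaves about $2^t\log r$ bits of state, and keeping their names leaves $rt$ bits. Since $t\log(r/t)\le k$, the smaller of $2^t$ and $r/t$ is at most $2^{\sqrt k}$.

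### 5.2 TWO CERTIFIABLE QUOTIENTS

**Theorem C (Local certification for every group).** *Let $K(G)\le2^k$. There are a group $H_G$ and a quotient $T_G$, neither depending on the response, with the following properties for every response.*

1. *$H_G$ is a product of renaming groups on disjoint coordinates, and*

$$\boxed{\log K(H_G)=O(k^5 2^{\sqrt k}),\qquad E(H_G)\le\Lambda_G+1/n.}\tag{5}$$

2. *Writing $\mathrm{Ent}$ for the Shannon entropy of the cell containing a uniform input,*

$$\boxed{\mathrm{Ent}(T_G)=O(k^6),\qquad E(T_G)\le648\,n^4\Lambda_G.}\tag{6}$$

The first quotient renames the objects of a system only when Theorem A applies. The second cuts the graph of $G$-edges into expanders. Its entropy is small because flipping a typical coordinate can be imitated by flipping one of many others. Both constructions appear in Appendix C.

**Corollary 1** (Selection from singleton substitutions)**.** *Let $2/n\le\varepsilon<1$. There is a group selector with tolerance $\varepsilon$, $O(n^6(\log n)^2/\varepsilon^2)$ queries, and $\log\Phi(k)=O(k^52^{\sqrt k})$. There is also a selector with tolerance $\varepsilon$, $O(n^{14}(\log n)^2/\varepsilon^2)$ queries, and $\log\Phi(k)=O(k^6/\varepsilon)$. Both use only singleton substitutions.*

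*Proof.* Apply Theorem B with $\delta=1/3$. Among the groups with $\widehat\Lambda_G\le2\zeta$, choose one with the fewest states. The trivial group always qualifies. On the event (4), the chosen group has $\Lambda_G\le3\zeta$. By Equation (2), every group of error at most $\zeta/(2n^2)$ qualifies, including every exact symmetry.

For the first selector, take $\zeta=\varepsilon/6$ and return $H_G$. For the second, take $\zeta=\varepsilon/(4000n^4)$, so that $E(T_G)\le\varepsilon/2$. Merge all cells of $T_G$ with mass below $2^{-2\mathrm{Ent}(T_G)/\varepsilon}$. By Markov's inequality their total mass is at most $\varepsilon/2$. The result has error at most $\varepsilon$ and at most $2^{2\mathrm{Ent}(T_G)/\varepsilon}+1$ states. ∎

## 6 ISOLATED OBJECTS LIMIT EVERY POLYNOMIAL BATCH

We now allow arbitrary queries.

**Theorem D (Lower bounds for one batch).** *Fix an integer $d\ge1$ and consider selectors with at most $n^d$ queries. The following hold for all sufficiently large $n$, even if all responses are Boolean.*

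1. *For every $\gamma\in(0,1)$ there are constants $A,\varepsilon>0$ such that, for $A\log n\le k\le(\log n)^2$, every group selector with tolerance $\varepsilon$ has*

$$\boxed{\log\Phi(k)\ge2^{\gamma\sqrt k}.}\tag{7}$$

   *If $\gamma$ is small enough in terms of $d$, one may take $\varepsilon=1/256$.*

2. *For every $\varepsilon<1/4$ there are constants $A,c_0>0$ such that, for $A\log n\le k\le n/\log n$, every selector with tolerance $\varepsilon$ has*

$$\boxed{\log\Phi(k)\ge c_0\,k\log k/\log\log k.}\tag{8}$$

The proof in Appendix D compares two random responses. One depends only on an orbit. The other also depends on the names of the objects whose contents are far from those of all other objects. A polynomial batch cannot distinguish them, so a selector must return for the first response a quotient large enough for the second.

**The coefficient of $\sqrt k$ is sharp.** Corollary 1 gives $\log\log\Phi(k)\le(1+o(1))\sqrt k$. By Equation (7), no family of group selectors with query count polynomial in $n$ and $1/\varepsilon$ can replace the coefficient one by a smaller constant.

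At the lower end of the range, the response has an exact quotient with $n^{O(1)}$ states, yet a certified group quotient cannot be kept quasipolynomial. At the upper end, it has an exact quotient with at most $n^{\log n}$ states, yet certification requires $2^{n^{\gamma-o(1)}}$ states.

## 7 DISCUSSION AND CONCLUSION

Singleton substitutions lose sight of bindings when their contexts are averaged away. With the contexts kept, they support the optimal double exponential budget among polynomial batches of arbitrary queries. Products of coordinated renamings already attain that budget. Most of its size comes from requiring a group as output. A general quotient can remember an object's name only on the inputs where that object is exceptional.

Three limitations remain. For general quotients we do not close the gap between $k\log k/\log\log k$ and $k^6$. Our selectors search over subgroups, and we prove no useful bound on their running time. Finally, Theorem D does not cover procedures that choose fresh validation queries after seeing a first batch.

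### AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

### REPRODUCIBILITY STATEMENT

No claim rests on an experiment or a numerical check. Proofs not given above appear in Appendices A to D.

## A PROOF OF THE RENAMING CERTIFICATE

This appendix proves Theorem A by comparing singleton substitutions with exchanges of whole objects.

An $R$-orbit is specified by the coordinates outside the objects and by the numbers $n_u$ of objects with each pattern $u$. An $R$-edge must therefore exchange the same field $f$ of two objects. If their patterns in the context are $u,w\subseteq[t]\setminus\{f\}$, it requires $\{u\cup\{f\},w\}=\{u,w\cup\{f\}\}$. This holds exactly when $u=w$, an event of probability $2^{1-t}$. Hence $J(R)=2^t\Lambda_R/(8r)$.

Call an orbit *balanced* if every $n_u$ lies between $\frac12r2^{-t}$ and $\frac32r2^{-t}$. By Chernoff's inequality and a union bound, unbalanced orbits have total mass at most $\xi$.

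Fix a balanced orbit $\mathcal O$ and take $r$ distinguishable tokens, $n_u$ of them carrying pattern $u$. A uniform assignment of tokens to objects gives a uniform element of $\mathcal O$. Regard $v$ as a function of this assignment. Let $\Delta(u,w)$ be the $L^2$ norm of its change when a token with pattern $u$ is exchanged with one with pattern $w$. This norm does not depend on which such tokens are used.

The unnormalized Laplacian of the graph of all transpositions on $\mathrm{Sym}(r)$ has spectral gap $r$ (Diaconis & Shahshahani, 1981). Summing over ordered pairs of patterns, we obtain

$$\mathrm{Var}_{\mathcal O}(v)\le\frac1{4r}\sum_{u\ne w}n_un_w\Delta(u,w)^2.$$

Join $u$ to $w$ by the path $u=u_0,\dots,u_m=w$ that corrects fields from left to right, and choose one token of each pattern on it. The transposition of the end tokens is a product of transpositions of consecutive tokens, each used at most twice. The triangle and Cauchy–Schwarz inequalities give

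$$\Delta(u,w)^2\le4t\sum_{l=1}^m\Delta(u_{l-1},u_l)^2.$$

Each edge of the $t$-cube lies on $2^t$ of these paths, and $\max_un_u\le3\min_un_u$. Consequently,

$$\mathrm{Var}_{\mathcal O}(v)\le\frac{9t2^t}r\sum_{\{u,w\}\text{ adjacent}}n_un_w\Delta(u,w)^2=\frac{9t2^t}r\,\mathbb E_{x\in\mathcal O}\sum_{y:\ \{x,y\}\text{ an }R\text{-edge}}[v(x)-v(y)]^2.$$

Over the whole cube, the last sum has mean $\Lambda_R/2$. Averaging over orbits gives

$$E(R)\le\frac{9t2^t}{2r}\Lambda_R+\xi=36tJ(R)+\xi.\tag{9}$$

For the other direction, $\deg(x)\le t2^{t-1}(\frac32r2^{-t})^2\le2tr^22^{-t}$ on balanced orbits, and $\deg(x)\le r^2$ everywhere. The first inequality of Equation (2), together with $|v^\perp|\le1$, gives $J(R)\le2rtE(R)+r2^t\xi$. ∎

## B STRUCTURE OF GROUPS WITH FEW STATES

This appendix proves Proposition 1. We use three published results.

- A permutation group of degree $m$ with no alternating composition factor of degree greater than $m_0\ge4$ has at least $2^{c_1m/m_0}$ orbits on subsets, where $c_1>0$ is absolute (Babai & Pyber, 1994).
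- A primitive group of degree $m$ that does not contain $\mathrm{Alt}(m)$ has order less than $50m^{\sqrt m}$ (Maróti, 2002).
- A subdirect product of finitely many nonabelian finite simple groups is a direct product of full diagonal subgroups, taken over a partition of the factors (Scott, 1980).

We also use $\binom{a+b}a\ge2^{\min(a,b)}$ and the following observation.

(∗) If the images of $X\subseteq[n]$ under $G$ are pairwise equal or disjoint, then its setwise stabilizer $G_X$ has at most $2^k$ orbits on subsets of $X$. Indeed, an element that maps a nonempty subset of $X$ into $X$ belongs to $G_X$.

Set $m_0=\lceil A_0k\log k\rceil$ for a large absolute constant $A_0$. We may then assume that $m_0>\max(10,4k,k+k\log k)$ and that $50m^{\sqrt m}<2^{m/2}$ for all $m\ge m_0$.

### B.1 FINDING THE OBJECTS

In each orbit of $G$ on $[n]$, fix a maximal chain of invariant partitions, running from the whole orbit to singletons. Their parts form a tree. By maximality, the stabilizer of a node acts primitively on its children.

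Descend each tree to the first level whose nodes have at least $m_0$ children, and call these nodes *wide*. If there is no such level, put the coordinates of that orbit in $U$. The wide nodes and the singletons in $U$ partition $[n]$. Let $\overline G$ be the group induced on the parts of this partition.

The kernels of the actions on successive levels give a normal series of $\overline G$ whose factors embed in direct powers of $\mathrm{Sym}(m_0-1)$. Thus no $\mathrm{Alt}(m)$ with $m\ge m_0$ is a quotient of a subgroup of $\overline G$. Since $\overline G$ has at most $2^k$ orbits on subsets, the Babai–Pyber theorem bounds the number of parts by $O(km_0)=O(k^2\log k)$.

Let $X$ be a wide node with $m$ children. By (∗), the primitive group that $G_X$ induces on them has order at least $2^{m-k}\ge2^{m/2}$. It therefore contains $\mathrm{Alt}(m)$. The kernel $G_0$ of $G\to\overline G$ induces a normal subgroup of this primitive group. That subgroup is nontrivial, since otherwise $\mathrm{Alt}(m)$ would be a quotient of a subgroup of $\overline G$. Hence $G_1=[G_0,G_0]$ induces exactly $\mathrm{Alt}(m)$ on the children of $X$.

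Apply Scott's lemma to the action of $G_1$ on the children of all wide nodes. Every automorphism of $\mathrm{Alt}(r)$ with $r\ge7$ is conjugation by a permutation. Within each diagonal factor, we may therefore label the children of every node by $[r]$ so that $G_1$ acts identically on the labels.

An *object* is the union of the children with one label in one factor. A *system* is the union of the $r\ge m_0$ objects of a factor. These objects have a common size $t$. The group $G_1$ fixes $U$ pointwise and induces on the objects the full direct product of the alternating groups of the systems. The bound on $|U|+c$ follows from the bound on the number of parts.

Two children belong to the same object exactly when they have the same stabilizer in $G_1$. The systems correspond to the $G_1$-orbits on objects. Since $G_1$ is normal, $G$ permutes both objects and systems. The stabilizer of a system preserves the multiset of sizes in which a subset meets its objects. There are $\binom{r+t}t$ such multisets, so (∗) gives $\binom{r+t}t\le2^k$. As $r>k$, it follows that $t\le k$. This proves item 1.

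### B.2 MOVING ONLY THREE OBJECTS

Fix a system and a prime $\ell$ with $k<\ell\le2k$. Any $\ell$-cycle of its objects is even, so it is induced by some $g\in G_1$ that fixes every other object of every system setwise. All objects have size less than $\ell$, so $g^\ell$ has order prime to $\ell$. A suitable power of $g$ therefore has order $\ell$ and induces the same cycle. It fixes every coordinate outside the $\ell$ objects.

Suppose the supports of $g,h\in G$ meet exactly in an object $O$, and that both elements move $O$ to other objects. Put $\tau=\prod_{i\in O}(i\ \ gi)$. Since $g$ and $\tau$ agree on the support of $h$,

$$ghg^{-1}h^{-1}=\tau\cdot h\tau h^{-1}=\prod_{i\in O}(i\ \ gi\ \ hi).\tag{10}$$

Call an element of $G$ a *triangle* if it has order three, cyclically permutes three objects of the system, and fixes every other coordinate. Applying Equation (10) to two $\ell$-cycles with one common object gives a triangle on any three objects.

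Call the restriction of a triangle to one of its objects a *link*. Links exist between any two distinct objects, and the inverse of a link is a link.

Let $\phi:O_a\to O_b$ and $\psi:O_a\to O_{b'}$ be links, with $b\ne b'$. Take a triangle extending $\phi$. Conjugating it by a triangle that avoids $a,b$ moves its third object to any desired object outside $\{a,b\}$, without changing $\phi$. The same holds for $\psi$. We may thus extend the two links to triangles whose supports meet only in $O_a$. Equation (10) gives

$$\prod_{i\in O_a}(i\ \ \phi i\ \ \psi i)\in G.\tag{11}$$

In particular, a composition of two links through three distinct objects is a link.

Any composition of at most four links with distinct initial and final objects is also a link. To see this, take a link $\chi$ into the initial object from an object off the path. Compose $\chi$ with the links of the path one at a time, and finally precompose with $\chi^{-1}$. Each step involves three distinct objects.

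Fix links $\lambda_a:O_1\to O_a$ for $a\ne1$, put $\lambda_1=\mathrm{id}$, and define

$$B=\{\lambda_2^{-1}\phi:\ \phi\text{ is a link from }O_1\text{ to }O_2\}.$$

By the preceding paragraph, $B$ is closed under products and so is a group. For $a\ne b$, the same paragraph shows that every member of $\lambda_bB\lambda_a^{-1}$ is a link. Conversely, if $\phi:O_a\to O_b$ is a link, then so is $\lambda_2\lambda_b^{-1}\phi\lambda_a$, whence $\phi\in\lambda_bB\lambda_a^{-1}$.

Use the maps $\lambda_a$ to label the fields by $[t]$. The links between any two distinct objects are then exactly the elements of $B$, and Equation (11) is item 3.

### B.3 COUNTING ORBITS OF THE FIELD GROUP

An element stabilizing the system acts as $(a,f)\mapsto(\sigma a,g_af)$. Conjugation preserves links, so $g_bBg_a^{-1}=B$ whenever $a\ne b$. Hence all the $g_a$ lie in one coset $Bg_1$, and $g_1$ normalizes $B$.

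Let $B$ have $s$ orbits on patterns, and record how many objects have a pattern in each of them. The element above changes this histogram only through the permutation of these orbits induced by $g_1$. Thus an orbit of the stabilizer contains at most $t!$ histograms. By (∗),

$$2^{\min(r,s-1)}\le\binom{r+s-1}{s-1}\le2^kt!\le2^{k+k\log k}.$$

Since $r>k+k\log k$, we obtain $s\le1+k+k\log k$. This proves item 2. ∎

## C CONSTRUCTION OF THE CERTIFIABLE QUOTIENTS

This appendix proves Theorem C. Fix the systems supplied by Proposition 1.

### C.1 THE GROUP QUOTIENT

Call a system *dense* if $r\ge40k2^t$, and let $H_G$ be the product of the renaming groups $R$ of the dense systems.

By item 3 of Proposition 1, $G$ contains all even renamings of a system. In a dense system two objects always share a pattern, so the even renamings have the same orbits as $R$. Every $R$-edge is therefore a $G$-edge. Different systems contribute disjoint sets of edges.

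For a dense system, Equation (9) gives $E(R)\le\Lambda_R+\xi$, where $\xi\le2^{k+1}e^{-10k/3}\le n^{-2}$. The orbit averaging projections of different systems commute. Hence

$$E(H_G)\le\sum_RE(R)\le\Lambda_G+1/n.$$

To count states, put $\mu=\min(2^t,r/t)\ge1$ for each system. Then

$$(\log\mu)^2\le t\log(r/t)\le\log\binom{r+t}t\le k.$$

A dense system has $\mu=2^t$ and contributes at most $2^t\log(r+1)\le k\mu$ to $\log K(H_G)$. Any other system has $r\le40k\mu$ and contributes $rt\le40k^2\mu$. Summing over the systems and $U$ proves Equation (5).

### C.2 PARTITIONS THAT CUT FEW EDGES HAVE LOW ENTROPY

For a partition $T$, let $\partial(T)$ be $2^{-n}$ times the number of $G$-edges joining different cells.

**Lemma 1.** *Every partition $T$ satisfies $\mathrm{Ent}(T)\le O(k^6)+72n\,\partial(T)$.*

*Proof.* Let $\partial_i$ be the contribution to $\partial(T)$ of the edges whose endpoints differ at $i$, so that $\sum_i\partial_i=2\partial(T)$.

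We use the Hellinger metric $\mathsf h(P,Q)^2=\sum(\sqrt P-\sqrt Q)^2$. It contracts under maps, and $\mathsf h^2$ is bounded both by the $\chi^2$ divergence and by twice the total variation distance. If an observation has laws $P,Q$ under the two values of a fair bit, its information about that bit is at most $2\mathsf h(P,Q)^2$ bits. This last fact follows by bounding each relative entropy to $(P+Q)/2$ by the corresponding $\chi^2$ divergence.

Fix a coordinate $i=(a,f)$ of a system, with $m=r-a\ge1$. Let $W$ consist of all input bits except $x_i$ and those of objects $a+1,\dots,r$ in this system. Condition on $W=w$. For $e\in\{0,1\}$, define:

- $P_e$, the law of $x$ given also $x_i=e$;
- $u_e$, the resulting pattern of object $a$;
- $\pi_e$, the fraction of patterns that lie in the $B$-orbit of $u_e$.

Choose uniformly an object $b>a$ and an element $\beta\in B$. Give the other $m-1$ later objects independent uniform patterns. Let $x^e$ be the resulting input with pattern $u_e$ on $a$ and $\beta u_{1-e}$ on $b$, and let $Q_e$ be its law.

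The density $dQ_e/dP_e$ is the number of later objects with pattern in $Bu_{1-e}$, divided by $m\pi_{1-e}$. Under $P_e$ this number is binomial. Therefore

$$\mathsf h(P_e,Q_e)^2\le\chi^2(Q_e\Vert P_e)\le\frac1{m\pi_{1-e}}.$$

The inputs $x^0,x^1$ differ by exchanging $i$ with $j=(b,\beta f)$. Suppose another later object $b'$ has pattern $\beta'u_0$ for some $\beta'\in B$. Then the permutation in item 3 of Proposition 1 fixes the context $x^0\cap x^1$ and sends $i$ to $j$. In this case $\{x^0,x^1\}$ is a $G$-edge. The probability that no such $b'$ exists is $(1-\pi_0)^{m-1}\le1/(m\pi_0)$.

Let $z(w)$ be the probability that $\{x^0,x^1\}$ is a $G$-edge cut by $T$. The laws of $T$ under $Q_0$ and $Q_1$ then differ in total variation by at most $1/(m\pi_0)+z(w)$. Applying the triangle inequality to the laws of $T$ under $P_0,Q_0,Q_1,P_1$ gives

$$I(x_i;T\mid W=w)\le18\Big(\frac1{m\pi_0}+\frac1{m\pi_1}+z(w)\,\mathbf 1\{m\pi_1\ge1\}\Big).$$

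The indicator may be inserted because the information is at most one.

When $m\pi_1\ge1$, we have $dQ_0/dP_0\le1/\pi_1\le n$. After averaging over $W$, any given edge thus occurs together with this event with probability at most $n2^{1-n}$. The last term in parentheses has mean at most $2n\partial_i$. If $B$ has $s$ orbits on patterns, then $\mathbb E(1/\pi_0+1/\pi_1)=2s$. Hence

$$I(x_i;T\mid W)\le36s/m+36n\,\partial_i.$$

Order the coordinates system by system and object by object, with $U$ first. Then $W$ contains all bits preceding $i$ and is independent of $x_i$, so $I(x_i;T\mid x_{<i})\le I(x_i;T\mid W)$. For coordinates in $U$ or in the last object of a system, bound the information by one. The chain rule gives

$$\mathrm{Ent}(T)\le|U|+\sum_{\text{systems}}\big[t+36ts(1+\ln r)\big]+72n\,\partial(T).$$

Proposition 1 gives $t\le k$, $\ln r\le k$, and $s=O(k\log k)$. The first two terms are therefore $O(k^5\log^2k)=O(k^6)$. ∎

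### C.3 THE GENERAL QUOTIENT

Let $T_G$ maximize $\mathrm{Ent}(T)-144n\,\partial(T)$ over all partitions. Comparison with the partition into one cell gives $72n\,\partial(T_G)\le\mathrm{Ent}(T_G)/2$. Lemma 1 now yields $\mathrm{Ent}(T_G)=O(k^6)$.

Let $X$ be a cell and let $Y\subset X$ satisfy $0<|Y|\le|X|/2$. Write $h_2$ for binary entropy. Splitting off $Y$ raises the entropy by

$$2^{-n}|X|\,h_2(|Y|/|X|)\ge2^{1-n}|Y|.$$

By maximality, at least $|Y|/(72n)$ of the $G$-edges join $Y$ to $X\setminus Y$.

A graph with edge expansion at least $\eta$ and maximum degree at most $\Delta$ has Laplacian gap at least $\eta^2/(2\Delta)$ (Mohar, 1989). Here $\Delta\le n^2/4$, so every cell with more than one input has gap at least $2/(72^2n^4)$. Summing the resulting Poincaré inequalities and using Equation (1),

$$E(T_G)\le\frac{72^2n^4}2\cdot\frac{\Lambda_G}4=648\,n^4\Lambda_G.\qquad∎$$

## D PROOF OF THE LOWER BOUNDS

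This appendix proves Theorem D. Both parts use one construction. Set $L=4d+4$ and $p=8d+5$. Asymptotic notation refers to $n\to\infty$ with $d$, $\gamma$ and $\varepsilon$ fixed.

### D.1 TWO INDISTINGUISHABLE RESPONSES

Suppose $rt\le n/2$ and $t\le2\log n$. Choose $r$ disjoint ordered $t$-tuples of coordinates uniformly at random, and call them objects. Give each remaining coordinate an independent uniform color in $[p]$. These choices form the *layout*.

In part 1, the *type* of an object is its number of ones, and the distance between types is their absolute difference. In part 2, the type is the whole pattern, with Hamming distance. An object is *isolated* if its type is at distance at least $L$ from the type of every other object.

Let $T_0(x)$ record the multiset of types and the number of ones of each color. This is a group quotient. Its group renames the objects, permutes each color class, and in part 1 also permutes the coordinates within each object independently.

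Let $T_1(x)$ record $T_0(x)$ together with the index and type of every isolated object. For $e\in\{0,1\}$, obtain $v_e$ by assigning an independent fair bit to each cell of $T_e$.

**Lemma 2.** *On any fixed set of at most $n^d$ queries, the answer laws of $v_0$ and $v_1$ have total variation distance $o(1)$.*

*Proof.* Fix inputs $x,y$ that differ in $w$ coordinates. We show that the event $T_0(x)=T_0(y)$, $T_1(x)\ne T_1(y)$ has probability $o(n^{-2d})$ over the layout.

Suppose $T_0(x)=T_0(y)$ and fewer than $L$ coordinates change in each object. The new type of an isolated object belongs to the common multiset and is at distance less than $L$ from its old type. The two types must be equal, and the object remains isolated. By symmetry, $T_1(x)=T_1(y)$.

The event therefore requires some object to contain $L$ changed coordinates. If $w\le\sqrt n$, its probability is at most

$$r\binom tL(w/n)^L\le(2\log n)^Ln^{-2d-1}.$$

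Now let $w>\sqrt n$. By Hoeffding's inequality for sampling without replacement, at least $w/4$ changed coordinates lie outside the objects, except with probability $e^{-w/8}$. At least $w/8$ of them then change in the same direction. Condition on the objects and on the colors of all other coordinates. Equality of the color counts prescribes the color histogram of this set.

By Stirling's formula, the largest atom of a uniform multinomial law with $m$ trials and $p$ outcomes is $O(m^{-(p-1)/2})$. The probability is thus $O(n^{-(p-1)/4})=O(n^{-2d-1})$.

A union bound over query pairs shows that $T_0$ and $T_1$ induce the same partition of the queries with probability $1-o(1)$. For each such layout, the two answer laws coincide. ∎

Assume $K(T_0)\le2^k$. On $v_0$, a selector returns at most $\Phi(k)$ states with probability at least $2/3$. By Lemma 2, it does so on $v_1$ with probability at least $2/3-o(1)$. It must also be accurate on $v_1$ with probability at least $2/3$. Its output $T$ on $v_1$ therefore satisfies

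$$\mathbb P\big[K(T)\le\Phi(k)\text{ and }E(T)\le\varepsilon\big]\ge1/3-o(1).\tag{12}$$

All errors below refer to $v_1$.

### D.2 GROUP OUTPUTS

Put $\beta=\sqrt\gamma$, $t=\lfloor\sqrt k\rfloor$, and $r=\lfloor2^{\beta t}\rfloor$. Then $t\le\log n$ and $r\le n^\beta$, so the construction applies. If $A$ is large enough,

$$\log K(T_0)\le t\log(r+1)+p\log(n+1)\le\beta k+\sqrt k+p\log(n+1)\le k.$$

**A leader exists with constant probability.** Let $Y\sim\mathrm{Bin}(t,1/2)$, and let $\theta$ be the least integer with $\mathbb P[Y>\theta]\le1/r$. An object *leads* if it has at least $\theta+L$ ones and every other object has at most $\theta$. A leader is isolated, so $T_1$ determines whether there is one and which object it is.

By Stirling's formula, $\theta/t\to\alpha$, where $\alpha\in(1/2,1)$ solves $h_2(\alpha)=1-\beta$. Put $\rho=(1-\alpha)/\alpha\in(0,1)$. The ratios

$$\frac{\mathbb P[Y=j+1]}{\mathbb P[Y=j]}=\frac{t-j}{j+1}$$

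decrease in $j$ and tend to $\rho$ for $j=\theta+O(1)$. Hence $\mathbb P[Y\ge j]\sim\mathbb P[Y=j]/(1-\rho)$ for such $j$, and $\mathbb P[Y\ge\theta+L]\sim\rho^L\,\mathbb P[Y\ge\theta]$. Since $\mathbb P[Y\ge\theta]>1/r$, for large $n$ a leader exists with probability at least

$$r\,\mathbb P[Y\ge\theta+L]\,(1-1/r)^{r-1}\ge\rho^L/3.$$

**A group with few states changes the leader.** Let $H\le\mathrm{Sym}(n)$ have $\omega$ orbits on coordinates. Their unions lie in different states, so $\log K(H)\ge\omega$. Write $O_a$ for the coordinates of object $a$. For uniform $h\in H$,

$$\mathbb E_h\#\{a:hO_a\cap O_a\ne\emptyset\}\le\sum_a\sum_{i\in O_a}\frac t{|Hi|}\le t\omega.$$

For fixed $h$, object $a$ leads in both $x$ and $hx$ with probability at most $1/r$. If $hO_a\cap O_a=\emptyset$, its weights in $x$ and $hx$ are independent, and the bound improves to $1/r^2$. Therefore

$$\mathbb P_{x,h}[T_1(x)\ne T_1(hx)]\ge\frac{\rho^L}3-\frac1r-\frac{t\omega}r.\tag{13}$$

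**The random labels expose every group.** With probability $1-o(1)$, each color class has at least $n/(4p)$ coordinates. Every cell of $T_1$ then has mass $O(n^{-p/2})\le n^{-2}$. Fix such a layout.

For a fixed permutation $h$, the quantity $\mathbb P_x[v_1(x)\ne v_1(hx)]$ has mean $\frac12\mathbb P_x[T_1(x)\ne T_1(hx)]$ over the labels. Changing one label changes it by at most twice the mass of that cell. The squares of these bounds sum to at most $4n^{-2}$. By McDiarmid's inequality, a deviation greater than $n^{-1/4}$ has probability at most $2e^{-n^{3/2}/2}$.

Take a union bound over the $n!$ permutations and apply Equation (13). With probability $1-o(1)$, every group $H$ satisfies

$$E(H)\ge\frac14\Big(\frac{\rho^L}3-\frac{t\omega}r\Big)-o(1).$$

Set $\varepsilon=\rho^L/16$. For large $n$, every group of error at most $\varepsilon$ then has

$$\log K(H)\ge\omega\ge\frac{\rho^Lr}{13t}\ge2^{\gamma\sqrt k},$$

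where the last step uses $\beta>\gamma$. Equation (12) now gives Equation (7).

Finally, $\rho\to1$ as $\gamma\to0$, so $\rho^L/16\ge1/256$ for small $\gamma$. A selector with tolerance $1/256$ is then also a selector with tolerance $\rho^L/16$. This proves part 1.

### D.3 ARBITRARY OUTPUTS

Put $r=\lfloor2^t/t^L\rfloor$, where $t$ is the largest integer for which $(L+1)r\log t\le k/2$. Then $t\sim\log k$ and

$$rt=\Theta(k\log k/\log\log k).$$

The construction applies because $k\le n/\log n$. The number of multisets of patterns is at most $[e(1+2^t/r)]^r\le t^{(L+1)r}\le2^{k/2}$. Thus $K(T_0)\le2^k$ if $A$ is large enough.

A given object fails to be isolated with probability at most $r2^{-t}\sum_{j<L}\binom tj=O(1/t)$. Call a cell of $T_1$ *light* if it has at least $r/2$ isolated objects. By Markov's inequality, the light cells have total mass $1-o(1)$. Each fixes at least $rt/2$ bits and so has mass at most $2^{-rt/2}$. Since $rt/\log n\to\infty$, the light cells that contain no query also have total mass $1-o(1)$.

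Condition on the layout, the selector's coins, and its answers. The output $T$ is now fixed, while the labels of the unqueried light cells remain independent and fair. Suppose $K(T)\le2^{rt/4}$. Let $P$ be conditional expectation given $T$, an orthogonal projection of rank $K(T)$.

Write $v_1-\frac12=f+f'$, where $f$ is the restriction to the unqueried light cells. Then $\|f'\|_2=o(1)$. The normalized indicators of these cells $X$ are orthonormal, so

$$\mathbb E\|Pf\|_2^2=\frac14\sum_X\|P\mathbf 1_X\|_2^2\le\frac14\,2^{-rt/2}\operatorname{rank}P\le2^{-rt/4}.$$

With conditional probability $1-o(1)$, it follows that

$$E(T)=\tfrac14-\|P(f+f')\|_2^2=\tfrac14-o(1)>\varepsilon.$$

Equation (12) therefore forces $\Phi(k)>2^{rt/4}$, which proves Equation (8). ∎
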